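# Exactly Optimal Median-based Bandits under a Non-decreasing Hazard Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits whose arms are ranked by the median, or by any fixed quantile, and whose rewards are unbounded with non-decreasing hazard rate. We find the optimal coefficient of $\log N$ in the expected number of sub-optimal draws, and we construct an anytime index policy that attains it on every instance with an $O(\sqrt{\log N})$ remainder. The policy needs no lower bound on the hazard rate, and it uses one optimally when it is supplied. With the same inputs as M-UCB, its guarantee is better at every horizon. Its coefficient is never above the lower bound for distribution-free policies, and can be below it by an arbitrarily large factor.

## 1. Introduction

The paper *Median-based Bandits for Unbounded Rewards* (MBUR below) considers rewards with non-decreasing hazard rate (IHR). Its main result, Theorem 4, bounds the number $\Psi_N$ of sub-optimal draws of the policy M-UCB by

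$$\mathbb E[\Psi_N]\le\sum_{i:\Delta_i>0}\frac{8\alpha\left(1+\sqrt{1+\Delta_iL_i}\right)^2}{(\Delta_iL_i)^2}\log N+\frac{2\alpha}{\alpha-1}.\tag{1}$$

Here $\alpha>1$, $\Delta_i$ is the gap between medians, and $L_i>0$ is a lower bound on the hazard rate that the policy takes as input.

A sharper benchmark comes from ignoring the hazard rate. Let arm $i$ have distribution $F_i$, let $m_*$ be the best median, and let $\mathrm{kl}$ be the Bernoulli divergence. The lower bound for distribution-free policies has coefficient $1/\mathrm{kl}(F_i(m_*),\frac12)$, which exceeds $1/\log2$ however poor the arm is. We determine exactly how far the IHR assumption lets a policy go below this benchmark.

Our **contributions** are:

1. A formula for the optimal coefficient under IHR (Theorem 1).
2. A finite-sample exponential inequality for a monotone-hazard likelihood ratio (Theorem 2).
3. A policy, H-UCB, whose finite-time bound has exactly the optimal leading term (Theorem 3).
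4. A simpler bound for H-UCB that is below (1) for all $N\ge2$ and $\alpha>1$ (Corollary 1).

Appendix A gives examples, Appendix B contains the proofs, and Appendix C treats regret. No result of MBUR is used in the proofs.

## 2. Problem Setting

Fix a level $q\in(0,1)$ and put $c=-\log(1-q)$. For the median, $q=\frac12$ and $c=\log2$. We write $\bar F=1-F$, $c/0=\infty$ and $1/\infty=0$.

**Definition 1** (IHR class)**.** *For $L\ge0$, the class $\mathcal F_L$ consists of the distributions on $[0,\infty)$ with $\bar F=e^{-H}$ and $H(x)=\int_0^xh$, where the hazard rate $h:[0,\infty)\to[L,\infty)$ is non-decreasing and not identically zero.*

For $L>0$ this is the IHR assumption as formulated by Zhang & Ong (2021). Taking $L=0$ means that only the shape is known. The $q$-quantile $m(F)$ is the unique solution of $H(m)=c$, so $m(F)\le c/L$.

**Assumption 1.** *There are $K\ge2$ independent arms. Arm $i$ yields i.i.d. rewards from an unknown $F_i\in\mathcal F_{L_i}$, where $L_i\ge0$ is known.*

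Let $h_i$ be the hazard rate of arm $i$, and put $m_i=m(F_i)$, $m_*=\max_im_i$ and $\Delta_i=m_*-m_i$. The number of draws of arm $i$ up to iteration $t$ is $T_i(t)$, and $\Psi_N=\sum_{i:\Delta_i>0}T_i(N)$. A policy is *consistent* if $\mathbb E[\Psi_N]=o(N^a)$ for every $a>0$ and every instance satisfying Assumption 1.

**Definition 2** (Information number)**.** *With $\inf\emptyset=\infty$, let*

$$\mathcal K_L(F,x)=\inf\{\mathrm{KL}(F,G):G\in\mathcal F_L,\ m(G)>x\},\qquad\mathcal K_i=\mathcal K_{L_i}(F_i,m_*).\tag{2}$$

## 3. The H-UCB Policy

The policy and the optimal coefficient are built from the same functional.

**Definition 3** (Pooled hazard)**.** *Let $V$ be positive, non-increasing and left-continuous on $[0,\infty)$. A chain ending at $x$ is a sequence $0\le u_0<\dots<u_r=x$ with $r\ge0$. Its score is*

$$Lu_0+\sum_{j=1}^r\frac{V(u_{j-1})-V(u_j)}{\bar V_j},\qquad\bar V_j=\frac1{u_j-u_{j-1}}\int_{u_{j-1}}^{u_j}V.\tag{3}$$

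*The pooled hazard $\mathcal H_L(V,x)$ is the supremum of these scores.*

For a sample $X_1,\dots,X_n$, let $Y_n(u)=\#\{j:X_j\ge u\}$. We measure the evidence that the quantile lies below $x$ by

$$Z_n(x)=\int_1^\infty\big(\mathcal H_L(Y_n+s,x)-c\big)_+\,\mathrm ds.\tag{4}$$

We write $Z_{i,n}$ for this statistic computed from the first $n$ rewards of arm $i$, with $L=L_i$. For $n\ge1$ and $t\ge2$, define

$$\gamma_n(\varepsilon)=c+\frac{1.05}{\varepsilon}+\frac{1+\varepsilon^{-1/2}}2\log(en),\qquad
\beta(t,n)=\min_{0<\varepsilon<1}\frac{\log\big(3n(n+1)\,t\log^2t\big)+\gamma_n(\varepsilon)}{1-\varepsilon}.\tag{5}$$

The threshold $\beta$ is positive and increasing in both arguments.

**H-UCB.** At iteration $t$, an arm with $n=T_i(t-1)\ge1$ has index

$$U_i(t)=\sup\{x\ge0:Z_{i,n}(x)\le\beta(t,n)\}.\tag{6}$$

An arm not yet drawn has index $c/L_i$. The policy draws an arm with the largest index, and among such arms one that has been drawn most often.

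**Interpretation and computation:** When $Lx<c$, Lemma 2 below and Lagrange duality identify $Z_n(x)$ as a log-likelihood ratio for the hypothesis $m(F)\ge x$ over monotone hazards. The sample is censored at $x$, and one extra censored point is added. By the same lemma, the pooled hazard in (4) is the integral of an isotonic fit on at most $n+1$ cells. The index can therefore be computed by pooling adjacent violators and by one-dimensional searches. Our analysis assumes that it is evaluated exactly.

## 4. Main Results

We first evaluate the information number, then state the concentration inequality, and finally bound the sub-optimal draws.

### 4.1. Information Number

**Theorem 1** (Information formula)**.** *Let $F\in\mathcal F_L$ and $x>m(F)$. If $Lx\ge c$, then $\mathcal K_L(F,x)=\infty$. If $Lx<c$, then $\mathcal K_L(F,x)$ is finite and*

$$\mathcal K_L(F,x)=\int_0^\infty\big(\mathcal H_L(\bar F+s,x)-c\big)_+\,\mathrm ds\ \ge\ \mathrm{kl}(F(x),q).\tag{7}$$

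### 4.2. Concentration Inequality

**Theorem 2** (Exponential moment at the true quantile)**.** *For all $F\in\mathcal F_L$, $n\ge1$ and $0<\varepsilon<1$,*

$$\log\mathbb E\big[e^{(1-\varepsilon)Z_n(m(F))}\big]\le\gamma_n(\varepsilon).\tag{8}$$

The model is infinite-dimensional, yet the bound is only logarithmic in $n$. It requires no smoothness of $h$.

### 4.3. Sub-optimal Draws

**Theorem 3** (Optimal sub-optimal draws bound)**.** *Let Assumption 1 hold and let $\Delta_i>0$.*

*(a) Suppose $L_im_*<c$, which is automatic when $L_i=0$. Put*

$$\kappa_i=\frac2{\bar F_i(m_*)}+\frac{2(1+c)}{\mathcal K_i}\log\frac1{\bar F_i(m_*)(c-L_im_*)}.$$

*For $N\ge2$, let $n_i$ be the least integer $n\ge8$ with $n\ge\beta(N,n)/\mathcal K_i+\kappa_i$. Then H-UCB satisfies*

$$\mathbb E[T_i(N)]\le n_i+\kappa_i\sqrt{2\pi n_i}+\kappa_i^2+2=\frac{\log N}{\mathcal K_i}+O\big(\sqrt{\log N}\big).\tag{9}$$

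*(b) If $L_im_*\ge c$, then H-UCB satisfies $\sup_N\mathbb E[T_i(N)]<\infty$.*

*(c) Every consistent policy satisfies $\liminf_N\mathbb E[T_i(N)]/\log N\ge1/\mathcal K_i$.*

*In particular, H-UCB has $\mathbb E[T_i(N)]/\log N\to1/\mathcal K_i$ on every instance.*

Part (c) is the bound of Burnetas & Katehakis (1996) applied to this model.

**Corollary 1** (Improvement at every horizon)**.** *Let $q=\frac12$ and $y_i=\min\{h_i(m_i)\Delta_i,\log2\}$. For all $N\ge2$, H-UCB satisfies*

$$\mathbb E[\Psi_N]\le1+\sum_{i:\ \Delta_i>0,\ L_im_*\le\log2}\frac{22\log N}{(1-e^{-y_i})^2}.\tag{10}$$

*When all $L_i>0$, the right side is smaller than that of (1) for every $\alpha>1$.*

**Comparison with related work:** Szörényi et al. (2015) analyse quantile bandits through the empirical distribution function, and Cassel et al. (2018) do so for general risk criteria. Torossian et al. (2019) use Bernoulli-KL confidence bounds for quantiles. Agrawal et al. (2021) show that the information number of a quantile over unrestricted distributions is a Bernoulli divergence, which is the right side of (7). Zhang & Ong (2021) use IHR for fixed-budget identification. Chang & Tan (2022) and Chang (2026) prove asymptotic optimality of risk-averse Thompson sampling for other reward classes.

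For arms ranked by their means, Ramdas (2026) characterises the classes on which the Burnetas–Katehakis bound can be attained, and shows that on some classes it cannot. That characterisation concerns the limit and gives no rate. To our knowledge, the formula in (7), the inequality (8) and a finite-time bound with the exact IHR coefficient are new. The remainder in (9) has the order that Cappé et al. (2013) obtain for KL-UCB in one-parameter exponential families.

**Origin of the techniques:** The form of the index and the decomposition in Lemma 5 follow KL-UCB. Isotonic estimation of a hazard rate is due to Grenander (1956) and Marshall & Proschan (1965), and Banerjee (2008) gives asymptotic likelihood ratio inference for its value at a point. Adding a Lagrange multiplier to the number at risk goes back to Thomas & Grunkemeier (1975). Barlow & Proschan (1966) obtain IHR confidence limits by comparison with an exponential sample. The cyclic-shift argument in Lemma 3 is that of Sparre Andersen (1954) and Spitzer (1956). Groeneboom & Pyke (1983) applied it to statistics of isotonic estimators.

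## A. Examples

Here we compare $\mathcal K_i$ with the distribution-free benchmark, taking $L=0$. Suppose a policy is consistent over all distributions with a density. Then

$$\liminf_N\frac{\mathbb E[T_i(N)]}{\log N}\ge\frac1{\mathrm{kl}(F_i(m_*),q)}\ge\frac1{\log(1/q)}.$$

This follows from the proof of Theorem 3(c), with $F_i$ reweighted on the two sides of $m_*$ so that the mass below $m_*$ is just under $q$.

### A.1. Large Gaps

Let $F\in\mathcal F_0$ have mean $\mu$. The chain $\{0,x\}$ gives $\mathcal H_0(\bar F+s,x)\ge F(x)/(s+\mu/x)$. Restricting the integral in (7) to $s\le1$ yields

$$\mathcal K_0(F,x)\ge F(x)\log(1+x/\mu)-c.$$

So for **every** IHR arm, the coefficient of H-UCB tends to zero as $m_*$ grows. The coefficient of any distribution-free policy stays at least $1/\log(1/q)$.

### A.2. Exponential Rewards

Let $F$ be exponential with rate $\lambda$. In the proof of Lemma 2, a run on which $\bar F$ has average $a$ receives the value $\lambda a/(a+s)$. These values decrease from left to right, so a non-decreasing maximiser has only one run. Hence $\mathcal H_0(\bar F+s,x)=F(x)/\big(s+F(x)/(\lambda x)\big)$. With $R=x/m(F)$, formula (7) becomes

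$$\mathcal K_0(F,x)=\big(1-(1-q)^R\big)\Big(\log R-1+\frac1R\Big).$$

For the median, the coefficients of $\log N$ are as follows.

| $m_*/m_i$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| Distribution-free lower bound | 7.64 | 2.18 | 1.46 | 1.44 |
| H-UCB with $L_i=0$ | 6.90 | 1.68 | 0.71 | 0.28 |

H-UCB reaches these values knowing only that the hazard rate is non-decreasing.

## B. Proof

We begin with two deterministic lemmas and then prove the results of Section 4 in order.

### B.1. Properties of the Pooled Hazard

**Lemma 1.** *(a) $\mathcal H_L(V,x)$ is unchanged when $V$ is multiplied by a positive constant, and does not increase when a positive constant is added to $V$. It is non-decreasing and left-continuous in $x$, and*

$$Lx\le\mathcal H_L(V,x)\le Lx+\frac{V(0)-V(x)}{V(x)}.\tag{11}$$

*(b) If $V,V'$ are as in Definition 3 and $aV\le V'\le bV$ on $[0,x]$ with $0<a\le b$, then*

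$$1+\mathcal H_L(V',x)\ge\frac ab\big(1+\mathcal H_L(V,x)\big).$$

*Proof.* (a) The first sentence and (11) follow directly from (3). Moving the last point of a chain to the right cannot decrease the last numerator or increase the last average. The score is also left-continuous in that point. This gives the two claims about $x$.

(b) Fix a chain with $r\ge1$, and let $\Sigma,\Sigma'$ be the sums in (3) for $V,V'$. Put $\theta_0=0$ and $\theta_j=1/\bar V_j$, which is non-decreasing in $j$. Then

$$\begin{aligned}
b\Sigma'&\ge\sum_{j=1}^r\theta_j\big(V'(u_{j-1})-V'(u_j)\big)\\
&=\sum_{j=1}^r(\theta_j-\theta_{j-1})V'(u_{j-1})-\theta_rV'(x)\\
&\ge a\Sigma-(b-a)\theta_rV(x).
\end{aligned}$$

The first step uses $V'\le bV$ in the averages, the second is summation by parts, and the third uses both bounds on $V'$. Since $\theta_rV(x)\le1$, we get $1+\Sigma'\ge(a/b)(1+\Sigma)$. This is also true for $r=0$. Add $Lu_0\ge(a/b)Lu_0$ and take the supremum over chains. □

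For the next lemma, let $V\ge0$ be non-increasing and left-continuous. Fix a grid $\mathcal P=\{0=v_0<\dots<v_d=x\}$, with cells $[v_{j-1},v_j)$ and masses $\mu_j=V(v_{j-1})-V(v_j)$. A step function $g$ is *feasible* if its values on the cells satisfy $L\le g_1\le\dots\le g_d$. For $s>0$, and with $0\log0=0$, set

$$\ell_s(g)=\sum_j\mu_j\log g_j-\int_0^x(V+s)g,\qquad\Phi(s)=\max_{g\text{ feasible}}\ell_s(g).$$

The maximum exists and is finite, because $\ell_s$ is upper semicontinuous and tends to $-\infty$ as $g_d\to\infty$. Let $\mathcal H^{\mathcal P}_L$ be the largest score among chains contained in $\mathcal P$.

**Lemma 2.** *Every maximiser $g$ of $\ell_s$ has $\int_0^xg=\mathcal H_L^{\mathcal P}(V+s,x)$. For $0<s_0<s_1$,*

$$\Phi(s_0)-\Phi(s_1)=\int_{s_0}^{s_1}\mathcal H^{\mathcal P}_L(V+s,x)\,\mathrm ds.\tag{12}$$

*If $V$ is constant on each $(v_{j-1},v_j]$, then $\mathcal H_L^{\mathcal P}(V+s,x)=\mathcal H_L(V+s,x)$.*

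*Proof.* Write $V_s=V+s$ and split $[0,x)$ into maximal runs on which $g$ is constant. On a run $B$ with value above $L$, that value can be perturbed in both directions. It therefore equals $\mu(B)/\int_BV_s$, where $\mu(B)$ is the total mass of the run. Hence $\int g$ is the score of a chain formed by run endpoints. In this chain, $u_0$ is the end of the run with value $L$, or $0$ if there is no such run.

We now show that no chain in $\mathcal P$ scores more. For a grid point $u$, multiplying $g$ by $1+\eta$ on $[u,x)$ preserves feasibility when $\eta>0$. Optimality gives

$$\int_u^xV_sg\ge V(u)-V(x).\tag{13}$$

Given a chain in $\mathcal P$, let $\tilde g$ equal $L$ on $[0,u_0)$ and $\mu(B)/\int_BV_s$ on each block $B=[u_{j-1},u_j)$. Its score is $\int\tilde g$. Put $\Gamma(u)=\int_u^xV_s(g-\tilde g)$.

By (13), $\Gamma(u_j)\ge0$ for all $j$. Within a block, $\Gamma'=V_s(\tilde g-g)$ can change sign only from positive to negative, so the minimum of $\Gamma$ is at an endpoint. On $[0,u_0)$ we have $g\ge\tilde g$. Thus $\Gamma\ge0$ on $[0,x]$, and

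$$\int_0^x(g-\tilde g)=\int_0^\infty\int_{\{u\le x:\ 1/V_s(u)>y\}}V_s(g-\tilde g)\,\mathrm du\,\mathrm dy\ge0,$$

because each inner set is empty or an interval ending at $x$. This proves the first claim.

The function $\Phi$ is a maximum of affine functions of $s$. It is therefore convex, with subgradient $-\int g$ at $s$. Integrating gives (12).

For the last claim, take any refinement of $\mathcal P$. Within each original cell, only the first sub-cell can have positive mass. A maximiser on the refinement is then constant on each original cell, since otherwise lowering it would increase $\ell_s$. So refinement leaves the largest score unchanged, and every chain lies in some refinement. □

We also need the identity

$$\int_0^\infty\Big(\log\frac{1+s}{1-a+s}-c\Big)_+\mathrm ds=\mathrm{kl}(a,q),\qquad q\le a<1.\tag{14}$$

The integrand is positive exactly for $s<a/q-1$. Both sides vanish at $a=q$ and have derivative $\log\frac{a(1-q)}{q(1-a)}$ in $a$, which proves (14).

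### B.2. Proof of Theorem 1

*Proof.* If $Lx\ge c$, the set in (2) is empty. Assume $Lx<c$. Write $\mathcal H_s=\mathcal H_L(\bar F+s,x)$ and $J(c')=\int_0^\infty(\mathcal H_s-c')_+\mathrm ds$. By (11), $\mathcal H_s\le Lx+1/(\bar F(x)+s)$. Hence $J$ is finite and continuous on $(Lx,\infty)$.

Let $f=h\bar F$. For a bounded non-decreasing $g\ge L$ on $[0,x)$ and $s\ge0$, put

$$\ell_s(g)=\int_0^x\big[f\log g-(\bar F+s)g\big].$$

This extends the objective of Lemma 2 with $V=\bar F$. The value $\ell_0(h)$ is finite, and $h$ maximises the integrand of $\ell_0$ pointwise. If $G\in\mathcal F_L$ has hazard rate $g$, then $\ell_0(h)-\ell_0(g)$ is the divergence between the laws of $\min(X,x)$ under $F$ and $G$. The chain rule gives

$$\mathrm{KL}(F,G)\ge\ell_0(h)-\ell_0(g),\quad\text{with equality if }g=h\text{ on }[x,\infty).\tag{15}$$

Let $\Phi_k$ and $\mathcal H_s^{(k)}$ refer to the grid with $2^k$ equal cells. Since $F$ is continuous, $\mathcal H_s^{(k)}\uparrow\mathcal H_s$. Replacing $g$ by its supremum on each cell gives feasible step functions that dominate $g$ and converge to it in $L^1$. Therefore

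$$\liminf_k\Phi_k(s)\ge\ell_s(g),\qquad s>0.\tag{16}$$

*Lower bound.* Let $G\in\mathcal F_L$ have $m(G)>x$, so that $\int_0^xg\le c$. Since $\Phi_k(s_0)\le\ell_0(h)$, letting $s_0\downarrow0$ in (12) gives $\int_0^s\mathcal H^{(k)}_\tau\mathrm d\tau\le\ell_0(h)-\Phi_k(s)$. Monotone convergence, (16) and (15) yield

$$\int_0^s\mathcal H_\tau\,\mathrm d\tau\le\ell_0(h)-\ell_s(g)\le\mathrm{KL}(F,G)+sc.$$

As $\mathcal H_\tau$ is non-increasing, maximising over $s$ gives $J(c)\le\mathrm{KL}(F,G)$.

*Upper bound.* Fix $c'\in(Lx,c)$ and $s_0>0$. On the $k$th grid, maximise $\ell_{s_0}$ over feasible $g$ with $\int_0^xg\le c'$. This is a finite-dimensional concave problem, and any constant in $(L,c'/x)$ satisfies the integral constraint strictly. By Lagrange duality and (12), its solution $g$ satisfies

$$\ell_0(g)\ge\ell_{s_0}(g)=\inf_{s\ge s_0}\big[\Phi_k(s)+(s-s_0)c'\big]\ge\Phi_k(s_0)-J(c').$$

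Replace $g$ by $\min\{g,h(x)\}$. This cannot decrease $\ell_0$, because $h\le h(x)$ on $[0,x)$, and it cannot increase $\int g$. Extend the result by $h$ on $[x,\infty)$. We obtain the hazard rate of some $G\in\mathcal F_L$ with $m(G)>x$. By (15),

$$\mathcal K_L(F,x)\le\ell_0(h)-\Phi_k(s_0)+J(c').$$

Let $k\to\infty$, using (16) with $g=h$. Then let $s_0\downarrow0$ and $c'\uparrow c$. This gives $\mathcal K_L(F,x)\le J(c)$.

Finally, use $\bar V_j\le V(u_{j-1})$ along increasingly fine chains starting at $0$. This shows $\mathcal H_s\ge\log\frac{1+s}{\bar F(x)+s}$, and (14) gives the inequality in (7). □

### B.3. Proof of Theorem 2

We will reduce the theorem to a statement about independent exponentials. For $w\in(0,\infty)^k$, define

$$\Lambda_k(w)=\max_{1\le g_1\le\dots\le g_k}\sum_{j=1}^k\big[\log g_j-w_j(g_j-1)\big],\qquad\Lambda_0=0.$$

**Lemma 3.** *If $\xi_1,\xi_2,\dots$ are i.i.d. standard exponentials, then*

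$$\sum_{k=0}^n\mathbb E\big[e^{(1-\varepsilon)\Lambda_k(\xi_1,\dots,\xi_k)}\big]\le e^{\gamma_n(\varepsilon)-c}.$$

*Proof.* Split $\{1,\dots,k\}$ into blocks along the faces of the least concave majorant of the partial sums of $\xi$. Almost surely, this is the unique split into consecutive blocks with two properties:

1. Each proper initial segment of a block has a smaller mean than the block.
2. The block means strictly decrease.

Let a block $B$ have mean $z$. Property 1 and summation by parts give $\sum_B\xi_jg_j\ge z\sum_Bg_j$ for non-decreasing $g$. So $B$ contributes at most $|B|\varphi(z)$ to $\Lambda_k$, where

$$\varphi(z)=\max_{g\ge1}[\log g-z(g-1)]=(z-1-\log z)\,\mathbb I\{z<1\}.$$

Let $\bar\xi_d$ be the mean of $d$ standard exponentials, and put $a_d=\mathbb E[e^{(1-\varepsilon)d\varphi(\bar\xi_d)}]$. For a fixed block of length $d$, almost surely exactly one cyclic shift has property 1. That property thus has probability $1/d$ given the block mean. For $r$ independent blocks, exactly one of the $r!$ orderings has property 2. Summing over block lengths, for $k\ge1$,

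$$\mathbb E\big[e^{(1-\varepsilon)\Lambda_k}\big]\le\sum_{r\ge1}\frac1{r!}\sum_{d_1+\dots+d_r=k}\ \prod_{l=1}^r\frac{a_{d_l}}{d_l}.$$

Consequently the sum in the lemma is at most $\exp\big(\sum_{d=1}^na_d/d\big)$.

It remains to bound $a_d$. The density of $\bar\xi_d$ is $C_d\,e^{-d(z-1-\log z)}/z$, where $C_d=d^de^{-d}/(d-1)!\le\sqrt{d/(2\pi)}$ by Stirling's inequality. The density of $\log\bar\xi_d$ is $C_de^{-d(e^y-1-y)}$, which is smaller at $y>0$ than at $-y$. Hence $\mathbb P(\bar\xi_d\ge1)\le\frac12$.

For $v>0$, let $z_v<1$ solve $\varphi(z_v)=v$. Since $\varphi(z)\ge(1-z)^2/2$ on $(0,1]$, we have $\log(1/z_v)=v+1-z_v\le v+\sqrt{2v}$. By Fubini's theorem, for $b>0$,

$$\int_0^1e^{-b\varphi(z)}\frac{\mathrm dz}z=\int_0^\infty be^{-bv}\log\frac1{z_v}\,\mathrm dv\le\frac1b+\sqrt{\frac\pi{2b}}.$$

Taking $b=\varepsilon d$ gives

$$a_d\le\frac12+\frac1{2\sqrt\varepsilon}+\frac1{\varepsilon\sqrt{2\pi d}}.$$

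The lemma follows from $\sum_{d\le n}1/d\le\log(en)$ and $\zeta(3/2)/\sqrt{2\pi}<1.05$. □

*Proof of Theorem 2.* Write $m=m(F)$.

*Step 1: the exponential distribution is the worst case.* The variables $E_j=H(X_j)$ are i.i.d. standard exponentials. Put $Y^\circ(v)=\#\{j:E_j\ge v\}$. Since $H$ is strictly increasing wherever it is positive, almost surely $Y_n=Y^\circ\circ H$.

The map $H$ sends a chain ending at $m$ to a chain ending at $c$. Blocks that collapse to a point have zero numerator in (3) and are discarded. On any other block $B$, the function $Y_n+s$ is non-increasing and $h$ is non-decreasing. Chebyshev's integral inequality gives

$$\frac1{|H(B)|}\int_{H(B)}(Y^\circ+s)=\frac{\int_B(Y_n+s)h}{\int_Bh}\le\frac1{|B|}\int_B(Y_n+s).$$

The numerators in (3) are unchanged, and $Lu_0\le H(u_0)$. Therefore

$$\mathcal H_L(Y_n+s,m)\le\mathcal H_1(Y^\circ+s,c)\quad\text{for all }s\ge1.\tag{17}$$

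*Step 2: reduction to spacings.* Let $v_1<\dots<v_k$ be those $E_j$ that lie below $c$. Put $v_0=0$, $v_{k+1}=c$ and $w_j=(n-j+1)(v_{j+1}-v_j)$ for $1\le j\le k$. Apply Lemma 2 on this grid with $V=Y^\circ$ and $L=1$:

$$\begin{aligned}
Z_n(m)&\le\sup_{s\ge1}\big[\Phi(1)-\Phi(s)-(s-1)c\big]&&(18)\\
&\le\Phi(1)-\ell_1(\mathbf 1)&&(19)\\
&=\Lambda_k(w).&&(20)
\end{aligned}$$

Inequality (18) combines (17), (12) and monotonicity in $s$. Inequality (19) uses $\Phi(s)\ge\ell_s(\mathbf 1)=\ell_1(\mathbf 1)-(s-1)c$, where $\mathbf 1$ is the constant function. For (20), the first cell has mass zero and optimal value $1$, and every other cell has mass one.

*Step 3: change of measure.* On the event that exactly $k\ge1$ points lie below $c$, the vector $(v_1,\dots,v_k)$ has sub-probability density

$$\frac{n!}{(n-k)!}\exp\Big(-\sum_{j=1}^kv_j-(n-k)c\Big).$$

The affine map $v\mapsto w$ has absolute Jacobian $n!/(n-k)!$. Moreover,

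$$\sum_{j=1}^kv_j+(n-k)c=\sum_{j=1}^kw_j+(n+1)v_1-c.$$

So on this event the density of $w$ is at most $e^c$ times that of $(\xi_1,\dots,\xi_k)$. The event $k=0$ contributes at most $1\le e^c$ to the expectation in (8). Summing over $k$ and applying Lemma 3 proves (8). □

### B.4. Proof of Theorem 3

Two more lemmas are needed. The first shows how fast evidence against a sub-optimal arm accumulates. Let $\hat F_n$ be the empirical distribution function.

**Lemma 4.** *Let $F\in\mathcal F_L$, $n\ge1$ and $k=\#\{j:X_j<x\}$. The following hold almost surely.*

*(a) If $k\ge q(n+1)$, then $Z_n(x)\ge(n+1)\,\mathrm{kl}\big(\frac k{n+1},q\big)$.*

*(b) Suppose $x>m(F)$ and $Lx<c$. Put $\mathcal K=\mathcal K_L(F,x)$, $p=\bar F(x)$ and $\kappa=\frac2p+\frac{2(1+c)}{\mathcal K}\log\frac1{p(c-Lx)}$. Then*

$$Z_n(x)\ge\mathcal K\big(n-\kappa-\kappa n\|\hat F_n-F\|_\infty\big).$$

*Proof.* (a) The chain formed by $x$ and the observations below it has score at least

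$$\sum_{j=1}^k\frac1{n-j+s}\ge\log\frac{n+s}{n-k+s}.$$

Substitute $s=1+(n+1)s'$ in (4) and apply (14).

(b) Put $\hat{\mathcal H}_s=\mathcal H_L\big((Y_n+1)/n+s,x\big)$ and $\mathcal H_s=\mathcal H_L(\bar F+s,x)$. Scale invariance gives $Z_n(x)/n=\int_0^\infty(\hat{\mathcal H}_s-c)_+\mathrm ds$.

Let $\rho=\|\hat F_n-F\|_\infty+1/n$ and $\eta=\rho/(p+s)$. On $[0,x]$, the ratio of $(Y_n+1)/n+s$ to $\bar F+s$ lies in $[1-\eta,1+\eta]$. If $\eta<1$, Lemma 1(b) gives

$$\hat{\mathcal H}_s\ge\mathcal H_s-2\eta(1+\mathcal H_s).$$

If $\eta\ge1$, the same inequality holds because its right side is negative.

Let $s_*=\sup\{s:\mathcal H_s>c\}$. It is positive by Theorem 1, and $p+s_*\le1/(c-Lx)$ by (11). Integrating over $(0,s_*)$ and using Theorem 1,

$$\frac{Z_n(x)}n\ge\mathcal K-2\rho\int_0^{s_*}\frac{(\mathcal H_s-c)+(1+c)}{p+s}\,\mathrm ds\ge\mathcal K-2\rho\Big(\frac{\mathcal K}p+(1+c)\log\frac{p+s_*}p\Big)\ge\mathcal K(1-\kappa\rho).\qquad\square$$

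**Lemma 5.** *For an optimal arm $j$, let $W_j$ be the total number of iterations with $U_j(t)<m_*$. For a sub-optimal arm $i$ and $N\ge2$, let*

$$S_i(N)=\mathbb I\{L_im_*\le c\}+\sum_{n=1}^{N-1}\mathbb I\{Z_{i,n}(m_*)\le\beta(N,n)\}.$$

*Then $\mathbb E[W_j]\le1$, and*

$$T_i(N)\le W_j+S_i(N),\qquad\Psi_N\le W_j+\sum_{i:\Delta_i>0}S_i(N).\tag{21}$$

*Also $U_i(t)\le c/L_i$ for all $t$, and $S_i(N)=0$ if $L_im_*>c$.*

*Proof.* By Lemma 1(a) and monotone convergence, $Z_{i,n}$ is non-decreasing and left-continuous. It vanishes at $0$. So for any arm with $n=T_i(t-1)\ge1$,

$$U_i(t)\ge x\iff Z_{i,n}(x)\le\beta(t,n).\tag{22}$$

By (11), $Z_{i,n}(x)=\infty$ when $L_ix>c$. This proves the last sentence of the lemma.

An optimal arm that has not been drawn has index $c/L_j\ge m_*$. For $n\ge1$, apply Markov's inequality and Theorem 2 with the minimising $\varepsilon$ in (5). This gives

$$\mathbb E[W_j]\le\sum_{t\ge2}\sum_{n\ge1}\frac1{3n(n+1)\,t\log^2t}\le\frac13\Big(\frac1{2\log^22}+\frac1{\log2}\Big)<1.$$

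If arm $i$ is drawn at an iteration $t\le N$ not counted by $W_j$, then $U_i(t)\ge m_*$. By (22), the term of $S_i(N)$ with $n=T_i(t-1)$ equals one, where the first term covers $n=0$. Different draws use different values of $n$, which proves (21). □

*Proof of Theorem 3.* (a) For fixed $\varepsilon$, the numerator in (5) has the form $\psi(n)=\log(n(n+1))+a\log(en)+a'$ with $a,a'>0$. We have $n\psi'(n)\le2+a$ and $\psi(n)\ge(2+a)\log n$. Hence $\psi(n)/\sqrt n$ is non-increasing for $n\ge8$, and so is $\beta(N,n)/\sqrt n$. It follows that $n_i$ is finite and that

$$\beta(N,n)/\mathcal K_i+\kappa_i\le\sqrt{nn_i}\qquad\text{for }n\ge n_i.$$

For such $n$, Lemma 4(b) shows that $Z_{i,n}(m_*)\le\beta(N,n)$ implies

$$\sqrt n\,\|\hat F_n-F_i\|_\infty\ge(\sqrt n-\sqrt{n_i})/\kappa_i.$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\sqrt n\|\hat F_n-F_i\|_\infty\ge z)\le2e^{-2z^2}$ for $z>0$. Therefore

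$$\mathbb E[S_i(N)]\le1+n_i+\int_{n_i}^\infty2e^{-2(\sqrt v-\sqrt{n_i})^2/\kappa_i^2}\,\mathrm dv=1+n_i+\kappa_i\sqrt{2\pi n_i}+\kappa_i^2.$$

Lemma 5 now gives the inequality in (9).

For the expansion, take $\varepsilon=(\log N)^{-1/2}$ in (5). When $n=O(\log N)$, this gives $\beta(N,n)\le\log N+(2.05+o(1))\sqrt{\log N}$. Also $\beta(N,n)\ge\log N$ for all $n$. So for large $N$,

$$\frac{\log N}{\mathcal K_i}\le n_i\le\Big\lceil\frac{\log N+3\sqrt{\log N}}{\mathcal K_i}\Big\rceil.$$

(b) For any sub-optimal arm $l$, put $a=(q+F_l(m_*))/2$. Call $n$ exceptional if fewer than $a(n+1)$ of the first $n$ rewards of this arm lie below $m_*$. By Hoeffding's inequality, the number of exceptional $n$ has finite mean. By Lemma 4(a), any other $n\ge1$ counted in $S_l(N)$ satisfies $(n+1)\mathrm{kl}(a,q)\le\beta(N,N)=O(\log N)$. Together with (21), this gives a constant $C$ and a single integrable random variable $W\ge0$ such that

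$$\Psi_t\le C\log t+W\qquad\text{for all }t\ge2.$$

Now let $L_im_*\ge c$, so that $U_i(t)\le m_*$ always. Suppose arm $i$ is drawn at an iteration $t\ge2$ at which every optimal arm has index at least $m_*$. Then arm $i$ ties with every optimal arm $j$, and the tie-breaking rule gives $T_i(t-1)\ge T_j(t-1)$. Hence

$$t-1\le K\Psi_{t-1}\le K(C\log t+W).$$

This forces $t\le C'+2KW$ for a constant $C'\ge1$. So $T_i(N)\le C'+2KW+\sum_{j:\Delta_j=0}W_j$ for all $N$, and the right side is integrable.

(c) We may assume $\mathcal K_i<\infty$. Replace $F_i$ by $G\in\mathcal F_{L_i}$ with $m(G)>m_*$ and $\mathrm{KL}(F_i,G)<\infty$. Let $\mathbb E'$ refer to the new instance. The chain rule and data processing (Garivier et al., 2019) give

$$\mathbb E[T_i(N)]\,\mathrm{KL}(F_i,G)\ge\mathrm{kl}\Big(\frac{\mathbb E[T_i(N)]}N,\frac{\mathbb E'[T_i(N)]}N\Big)\ge\Big(1-\frac{\mathbb E[T_i(N)]}N\Big)\log\frac N{N-\mathbb E'[T_i(N)]}-\log2.$$

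By consistency, both $\mathbb E[T_i(N)]$ and $N-\mathbb E'[T_i(N)]$ are $o(N^a)$ for every $a>0$. The right side is therefore at least $(1-o(1))\log N$. Taking the infimum over $G$ proves (c).

Parts (a) and (b) show that H-UCB is consistent, and the stated limit follows. □

### B.5. Proof of Corollary 1

*Proof.* Fix an arm in the sum (10) and put $\delta=(1-e^{-y_i})/2\le\frac14$. Since $h_i$ is non-decreasing, $F_i(m_*)\ge\frac12+\delta$. By Lemma 5 it suffices to show

$$\mathbb E[S_i(N)]\le\frac{11\log N}{2\delta^2}.\tag{23}$$

For $2\le N\le500$, this follows from $S_i(N)\le N\le88\log N$.

Let $N>500$. Taking $\varepsilon=\frac14$ in (5) gives, for $1\le n<N$,

$$\beta(N,n)\le\tfrac43\big(4.5\log N+2\log\log N+7.5\big)\le8.4\log N=:\bar\beta,\qquad\bar\beta>52.$$

Put $\nu=n+1$, and let $k$ be the number of the first $n$ rewards that lie below $m_*$. By Lemma 4(a) and Pinsker's inequality, $Z_{i,n}(m_*)\le\bar\beta$ implies $k\le\nu/2+\sqrt{\bar\beta\nu/2}$. Also $\mathbb E[k]\ge\nu(\frac12+\delta)-1$. With $b=\sqrt{\bar\beta}+1/(2\sqrt{\bar\beta})$,

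$$\mathbb P\big(Z_{i,n}(m_*)\le\bar\beta\big)\le\exp\Big(-\big(\delta\sqrt{2\nu}-\sqrt{\bar\beta}-\sqrt{2/\nu}\big)_+^2\Big)\le\exp\Big(-\big(\delta\sqrt{2\nu}-b\big)_+^2\Big).$$

The first step is Hoeffding's inequality. The second holds because $\delta\sqrt{2\nu}>b$ implies $\nu\ge8\bar\beta$. The last expression equals one at $\nu=1$, so it also covers the first term of $S_i(N)$. Bounding the sum over $\nu\ge1$ by the integral over $(0,\infty)$,

$$\mathbb E[S_i(N)]\le\frac{b^2+\sqrt\pi\,b+1}{2\delta^2}\le\frac{1.3\,\bar\beta}{2\delta^2},$$

where the last step uses $\bar\beta>52$. This proves (23), and hence (10).

To compare with (1), put $z=\Delta_iL_i$. For an arm in the sum (10), we have $0<z\le y_i\le\log2$. Its coefficient in (1) equals $8\alpha/(\sqrt{1+z}-1)^2$.

Consider the ratio $(1-e^{-z})/(\sqrt{1+z}-1)$. Its numerator and denominator vanish at $0$, and the ratio of their derivatives is $2e^{-z}\sqrt{1+z}$, which decreases. So the ratio itself decreases. At $z=\log2$ it exceeds $1.659>\sqrt{22/8}$. Therefore

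$$\frac{22}{(1-e^{-y_i})^2}\le\frac{22}{(1-e^{-z})^2}<\frac{8\alpha}{(\sqrt{1+z}-1)^2}.$$

The additive terms satisfy $1<2\alpha/(\alpha-1)$. □

## C. Median-based Regret

MBUR defines the median-based pseudo-regret as $\overline R_N=\sum_i\Delta_iT_i(N)$. The same definition applies at any level $q$.

**Corollary 2** (Optimal regret)**.** *Under Assumption 1, H-UCB satisfies*

$$\mathbb E[\overline R_N]\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_i}\log N+O\big(\sqrt{\log N}\big).$$

*No consistent policy has a smaller coefficient of $\log N$ on any instance.*

*Proof.* Multiply the bounds of Theorem 3 by $\Delta_i$ and sum over the sub-optimal arms. □

**Discussion:** These results settle the leading term for every quantile level and every known hazard lower bound, including zero. The constant in the remainder depends on the instance and is large when $\bar F_i(m_*)$ is small. For the median, Corollary 1 is free of that dependence. We do not claim that the order $\sqrt{\log N}$ of the remainder is optimal.
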